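# From Continuous Messages to Signed Jointrees: A Rank Theorem for Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointree algorithms are known to evaluate and differentiate the multilinear function of a belief network. We prove a converse. Suppose that an algorithm obtains exact posterior marginals, on some open set of soft evidence, by passing $t$ real numbers across each edge of a tree. The numbers may be arbitrary continuous functions of the evidence. Then the distribution has a jointree with signed tables whose separators consist of at most $13t$ binary variables. The proof rests on a new inequality for real multilinear functions: if the mixed Hessian of $\log|f|$ has generic rank $h$ across a partition of the inputs, then the coefficient matrix of $f$ has rank at most $2^{13h}$. The exponent is optimal up to the constant. We also give a randomized algorithm that constructs a signed jointree from the belief network alone, in time $2^{O(t)}$ times a polynomial, whatever the treewidth.

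## 1 Introduction

A belief network defines a multilinear function whose first derivatives give all posterior marginals [7]. Park and Darwiche [18] showed that a jointree encodes an arithmetic circuit for this function, and that jointree propagation is a two-pass computation of its value and gradient. They argued that one should look for factorizations of the function itself, since its numerical parameters may permit savings that the graph does not reveal.

This raises the question of how special jointrees are. A jointree message is a linear summary of one side of the network, and it is sent once. An algorithm could also send nonlinear summaries, adapt them to what it has heard from the other side, and iterate to a fixed point. Could such an algorithm be exact with short messages on distributions that have no small linear factorization at all?

We show that it cannot, provided that its messages are continuous and the factorization is allowed negative entries. Each real number in a message can then be replaced by 13 binary separator variables. The argument proceeds through second derivatives. The least dimension of an exact message is the rank $h$ of a block of the Hessian of $\log f$, while the least number of separator states is the rank $r$ of the joint probability table. Our main theorem is

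$$h+1\;\le\; r\;\le\; 2^{13h}.$$

The first inequality is elementary. The second holds regardless of the number of variables, their domain sizes and the parameter values. Hessian rank has long been used to bound real-valued communication from below [1, 5, 13]. To our knowledge, no bound on $r$ in terms of $h$ alone has been published.

The theorem also yields an algorithm, because $h$ is a submodular function of the cut. Let $w$ be the least message dimension achievable on any tree. Given only a belief network with rational parameters, we compile it in randomized time $2^{O(w)}$ times a polynomial. Under the randomized exponential time hypothesis, the exponent cannot be made $o(w)$.

Sections 2 and 3 review derivatives of the network polynomial and jointrees with signed tables. Section 4 presents the rank theorem and its applications. Section 5 gives the compilation algorithm. Section 6 establishes the limits of these results and relates them to other notions of width. Appendix A contains the proofs.

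## 2 Posteriors and covariances as derivatives

Consider a belief network over a set $\mathbf V$ of $n\ge2$ variables with finite domains. Every value $x$ of every variable has an *indicator* $\lambda_x$. We keep the conditional probability tables (CPTs) at their numerical values, so the *network polynomial* is

$$f(\lambda)=\sum_{\mathbf v}Pr(\mathbf v)\prod_{x\in\mathbf v}\lambda_x .$$

A positive vector $\lambda$ represents *soft evidence*: the posterior probability of $\mathbf v$ is its term in this sum, divided by $f(\lambda)$. For values $x,y$ of two different variables, direct differentiation gives

$$Pr(x\mid\lambda)=\lambda_x\frac{\partial\log f}{\partial\lambda_x},
\qquad
Pr(x,y\mid\lambda)-Pr(x\mid\lambda)Pr(y\mid\lambda)=\lambda_x\lambda_y\frac{\partial^2\log f}{\partial\lambda_x\partial\lambda_y}.$$

We compare two measures of the dependence between two sets of inputs. Both make sense for any multilinear function, that is, any polynomial of degree at most one in each input.

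**Definition 1** *Let $f(\mathbf x,\mathbf y)$ be a nonzero real multilinear function. Its* table rank *$r$ is the least number of terms in an expression $f=\sum_i p_i(\mathbf x)q_i(\mathbf y)$. Its* differential rank *$h$ is the rank, over the field of rational functions, of the matrix $\big(\partial^2\log|f|/\partial x_i\partial y_j\big)_{i,j}$.*

For $\mathbf S\subseteq\mathbf V$, we write $r(\mathbf S)$ and $h(\mathbf S)$ for these ranks when $f$ is the network polynomial and $\mathbf x=\lambda_{\mathbf S}$ lists the indicators of $\mathbf S$. Thus $r(\mathbf S)$ is the rank of the joint probability table, arranged with one row per instantiation of $\mathbf S$. This table has exponential size. In contrast, $h(\mathbf S)$ is the rank of a matrix of polynomial size: the posterior covariances between $\mathbf S$ and its complement under generic soft evidence.

## 3 Signed jointrees

A *variable tree* is a tree whose leaves are the variables of $\mathbf V$ and whose other nodes have degree three. Each edge $e$ splits $\mathbf V$ into two sides. We write $r(e)$ and $h(e)$ for the ranks of this split.

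**Definition 2** *A* signed jointree *consists of a variable tree, a new finite-valued* separator variable *for each edge, and a real table for each node. The table of a node ranges over its incident separators and, for a leaf, over its network variable. Multiplying all tables and summing out the separators must give $Pr$.*

This is an ordinary jointree for a model with extra hidden variables, except that table entries may be negative. The embedded circuit of [18] and Shenoy–Shafer propagation use only addition and multiplication, so both apply unchanged. With at most $s$ states per separator, they give the probability of any evidence and all posterior marginals in $O(ns^3+ms)$ operations, where $m$ is the number of indicators.

The following fact is standard in the study of tensor formats [3, 12]. We include its proof because Section 5 uses the construction.

**Theorem 1** *A variable tree supports a signed jointree with $s_e$ states at each edge $e$ if and only if $s_e\ge r(e)$ for every $e$.*

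An ordinary jointree whose clusters have at most $s$ entries yields a variable tree with $r(e)\le s$ everywhere. This is because the two sides of a split become independent once an adjacent cluster is instantiated. Local structure in the CPTs can make the ranks much smaller.

## 4 Message passing as jointree propagation

We define messages by what they accomplish, without restricting how they are computed.

**Definition 3** *An* exact message of dimension $t$ *to a set $\mathbf S$ is a continuous map $\mu:\Omega\to\mathbb R^t$, defined on a nonempty open set $\Omega$ of soft evidence, with the following property. Throughout $\Omega$, the posterior marginal of each variable in $\mathbf S$ is a function of $\lambda_{\mathbf S}$ and $\mu(\lambda)$.*

The message may depend on the evidence of the receiver, so it can be the outcome of a conversation. The receiver may decode it by any function. Some condition such as continuity is needed, since otherwise one real number could encode all the evidence.

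**Theorem 2** *The least dimension of an exact message to $\mathbf S$ is $h(\mathbf S)$.*

In particular, the two sides of a split need messages of the same dimension.

Interaction can save exponentially. Let $\mathbf S$ consist of $k$ uniform bits, and let the only other variable $Y$ be their concatenation. A summary of the evidence on $Y$ that is prepared without consulting $\mathbf S$ must determine that evidence up to scale, which takes $2^k-1$ numbers. An exact message needs only $k$ numbers, namely the posteriors of the bits.

### 4.1 The rank theorem

Our main result limits all savings of this kind.

**Theorem 3** *The table rank $r$ and differential rank $h$ of every nonzero real multilinear function satisfy*

$$h+1\le r\le 2^{13h}.$$

For $h=0$, this says that two sets of variables are independent if they are uncorrelated under all soft evidence. In general, it says that the rank of the pairwise covariances controls dependence of every order.

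The proof has three ingredients.

- At a generic point, the whole table rank is visible in Taylor coefficients of order at most $k=\lfloor\log_2 r\rfloor$. This is the rank concentration phenomenon of polynomial identity testing [2, 9].
- Near that point, $f$ can be evaluated by solving a fixed-point equation in which each side sends $h$ numbers to the other. The formula is a nonlinear analogue of the skeleton decomposition of a matrix, patterned on the composition of generating functions in classical mechanics.
- Lagrange–Good inversion [10, 11] expands this fixed point into a sum of products. The number of products that contribute up to order $k$ is at most $2^{k/4}2^{O(h)}$.

Together these give $r\le r^{1/4}2^{O(h)}$.

**Definition 4** *The* differential width *$w$ of a belief network is the minimum, over variable trees, of $\max_e h(e)$.*

By Theorem 2, $w$ is the least message dimension that suffices on some tree. We can now state the converse promised in Section 1.

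**Theorem 4** *Suppose that, for each edge $e$ of a variable tree, one side of $e$ has an exact message of dimension $t_e$. Then the same tree supports a signed jointree whose separator at $e$ consists of $13t_e$ binary variables. In particular, let $s$ be the least number for which some signed jointree has at most $s$ states per separator. Then*

$$w+1\le s\le 2^{13w}.$$

The hypothesis concerns only single-variable marginals on an arbitrarily small open set. The resulting jointree represents the entire distribution and is valid for all evidence, including hard evidence.

### 4.2 Applications of the rank theorem

**Fixed-point algorithms**

Loopy belief propagation, expectation propagation and many variational methods repeatedly update messages of fixed dimension. Suppose that, on an open set of evidence, such a method has a continuously varying fixed point whose beliefs are exact. Suppose also that the beliefs on one side of a cut are determined by the evidence on that side and the $t$ numbers entering it. These numbers form an exact message, so the joint table has rank at most $2^{13t}$ across the cut. The number of iterations does not enter the bound.

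**Circuits of small treewidth**

Park and Darwiche obtain a circuit from a jointree. The rank theorem allows us to go in the opposite direction, even when the circuit uses divisions, roots or exponentials.

**Theorem 5** *Let all network variables be binary. Suppose that $f$ is computed near some positive point by a circuit with one input node per indicator, arbitrary constants, and continuously differentiable gates of fan-in at most two. If the undirected graph of the circuit has treewidth $t$, then $w\le4(t+1)$. Hence there is a signed jointree with $52(t+1)$ binary variables per separator.*

No assumption is made on the size of the circuit or on the functions computed at its internal nodes.

**Algebraic communication**

The logarithm of matrix rank is a basic lower bound on Boolean communication [16]. Its proof counts transcripts, which is impossible when messages are real numbers. Theorem 3 recovers the bound for multilinear functions. The mixed Hessian of $f$ differs from $f$ times that of $\log|f|$ by a matrix of rank at most one. Its generic rank is therefore at least $\frac1{13}\log_2r-1$. By the Hessian bound of Abelson [1], two parties must exchange $\Omega(\log r)-O(1)$ real numbers to evaluate $f$ by a smooth protocol, however many rounds they use.

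## 5 Constructing signed jointrees

Theorem 4 does not say how to find a good tree. The obvious approach is circular, since computing the Hessian of $\log f$ is already an inference problem.

We avoid the circularity by adding variables in topological order. Let $f_i$ be the polynomial of the first $i$ variables. It is obtained from $f$ by setting all later indicators to 1, so its differential width is at most $w$. Moreover, if the $i$th variable $X$ has parents $\mathbf U$ and CPT entries $\theta_{x|\mathbf u}$, then

$$f_i(\lambda)=\sum_{\mathbf u}\Big(\sum_x\theta_{x|\mathbf u}\lambda_x\Big)f_{i-1}(\lambda^{\mathbf u}),\tag{1}$$

where $\lambda^{\mathbf u}$ results from zeroing the indicators that contradict $\mathbf u$. A signed jointree for $f_{i-1}$ therefore lets us evaluate $f_i$. Stage $i$ of the algorithm has three steps:

- Compute the Hessian of $\log f_i$ at a random point.
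- Find a variable tree across whose edges this matrix has low rank, using the algorithm of Oum and Seymour [17].
- Interpolate a new signed jointree for $f_i$ on that tree.

Theorem 3 guarantees that the tables in the last step are small.

**Theorem 6** *There is a randomized algorithm with the following guarantee. Its input is a belief network with explicit rational CPTs, of encoding length $N$ and unknown differential width $w$. With probability at least $1-2^{-N}$, it halts after $2^{O(w)}N^{O(1)}$ bit operations and returns a signed jointree for the network with at most $2^{52w}$ states per separator.*

Exact inference thus takes randomized polynomial time whenever $w=O(\log N)$. It is enough that short exact messages exist. The algorithm does not need to know the messages or their tree.

## 6 A differential perspective on width

Differential width depends only on the distribution. For instance, the fully connected network with uniform CPTs considered in [18] has treewidth $n-1$ and differential width zero. More generally, any local structure that permits a signed jointree with boundedly many separator states makes $w$ bounded, and Theorem 6 then exploits it.

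Three features of our results cannot be removed.

**Theorem 7**

*(a) For every $k\ge1$, some binary network has $w\le k$, while each of its signed jointrees has a separator with at least $2^k$ states.*

*(b) For every $d\ge2$, some network has $w\le2$, while each of its signed jointrees with nonnegative tables has a separator with at least $\log_2d$ states.*

*(c) Under the randomized exponential time hypothesis, no bounded-error algorithm computes the probability of evidence in time $2^{o(w)}N^{O(1)}$.*

We have not determined the best constant in Theorem 3. It lies between 1 and 13, and we know no function with $r>2^h$. Also, Theorem 6 does not supersede the ordinary jointree algorithm. A separator with $s$ states can have differential rank $s-1$, so the two running times are incomparable. Finally, $w$ is defined with indicators on all network variables, which Equation 1 requires.

Closely related results are known for Boolean functions. Circuits of bounded treewidth can be compiled into structured representations of bounded width [6], and table rank has been studied as a width measure for such representations [8]. In the Boolean case a cut of $t$ wires has only $2^t$ states. Theorem 5 obtains a comparable bound when each wire carries a real number.

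Minimizing table rank directly is NP-hard over linear variable orders [4], even within a constant factor [19]. Differential rank is easier to optimize. It is the cut-rank function of a single symmetric matrix, so the theory of branch-width [15, 17] applies to it. Theorem 3 converts the resulting decompositions into exact factorizations of the network polynomial.

## A Proofs of Theorems

### Proof of Theorem 1

Fixing the state of separator $e$ splits the sum over the remaining separators into one factor for each side. Hence $r(e)\le s_e$.

For the converse, let $L_{\mathbf S}$ be the span of the functions of $\lambda_{\mathbf S}$ obtained from $f$ by fixing all other indicators. Its dimension is $r(\mathbf S)$. Root the tree at the midpoint of an edge, and choose a basis of $L_{\mathbf S}$ for the leaf set $\mathbf S$ of each node. At the root, choose the basis $f$.

Suppose that $\mathbf S$ has children $\mathbf S_1,\mathbf S_2$. An element of $L_{\mathbf S}$ lies in $L_{\mathbf S_1}$ whenever $\lambda_{\mathbf S_2}$ is fixed, and in $L_{\mathbf S_2}$ whenever $\lambda_{\mathbf S_1}$ is fixed. Therefore

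$$L_{\mathbf S}\subseteq L_{\mathbf S_1}\otimes L_{\mathbf S_2}.$$

The table of the node lists the coefficients that express its basis in products of its children's bases. At a leaf, the basis consists of linear forms in the indicators of one variable, and the table lists their coefficients. Absorbing the root matrix into an adjacent table gives a signed jointree with $r(e)$ states at each edge. Additional states can be given zero entries. $\square$

### Proof of Theorem 2

Write $\mathbf x=\lambda_{\mathbf S}$, let $\mathbf y$ be the other indicators, and put $g=\log f$ and $h=h(\mathbf S)$. Subscripts denote derivatives. Given $\mathbf x$, knowing the posterior marginals in $\mathbf S$ is equivalent to knowing $g_{\mathbf x}$.

Every nonempty open set of soft evidence contains a point at which $g_{\mathbf{xy}}$ has a nonsingular $h\times h$ submatrix $g_{\mathbf{uv}}$. Here $\mathbf u$ and $\mathbf v$ are sublists of $\mathbf x$ and $\mathbf y$. Fix all coordinates except $\mathbf v$. By the inverse function theorem, $\mathbf v\mapsto g_{\mathbf u}$ is injective near this point. An exact message of dimension $t$ therefore restricts to a continuous injection from an open subset of $\mathbb R^h$ into $\mathbb R^t$. Invariance of domain gives $t\ge h$.

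Near the same point, the maps $(\mathbf x,\mathbf y)\mapsto(\mathbf x,g_{\mathbf x})$ and $(\mathbf x,\mathbf y)\mapsto(\mathbf x,g_{\mathbf u})$ have the same constant rank. The second is a submersion and consists of components of the first. By the constant rank theorem, $g_{\mathbf x}$ is locally a function of $(\mathbf x,g_{\mathbf u})$. Hence $g_{\mathbf u}$ is an exact message of dimension $h$. $\square$

### Proof of Theorem 3

Write $f=\sum_{i=1}^rp_i(\mathbf x)q_i(\mathbf y)$, where each of the two lists consists of linearly independent multilinear functions. Put $g=\log|f|$. Where $f$ and $q_1$ are nonzero, $g_{\mathbf x}$ depends on $\mathbf y$ only through the $r-1$ ratios $q_i/q_1$. Hence $h\le r-1$.

If $h=0$, then $g$ is locally the sum of a function of $\mathbf x$ and a function of $\mathbf y$, so $r=1$. Assume from now on that $h\ge1$, and put $k=\lfloor\log_2r\rfloor$.

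**Part 1: Low-order coefficients have full rank**

Let $\mathbf p=(p_1,\dots,p_r)$. For a set $I$ of coordinates of $\mathbf x$, let $\partial_I$ differentiate once in each of them. Order these sets by the value of $\sum_{i\in I}2^i$. Call $I$ a *pivot* if $\partial_I\mathbf p$ is not a linear combination, over $\mathbb R(\mathbf x)$, of the vectors $\partial_J\mathbf p$ with $J<I$. At $\mathbf x=0$, the vectors $\partial_I\mathbf p$ form the coefficient matrix of $\mathbf p$, which has rank $r$. Hence there are exactly $r$ pivots.

Suppose that $I$ is not a pivot, so that $\partial_I\mathbf p=\sum_{J<I}c_J\,\partial_J\mathbf p$. For $i\notin I$, differentiation gives

$$\partial_{I\cup\{i\}}\mathbf p=\sum_{J<I}(\partial_ic_J)\,\partial_J\mathbf p+\sum_{J<I,\ i\notin J}c_J\,\partial_{J\cup\{i\}}\mathbf p .$$

The omitted terms vanish by multilinearity. All sets on the right precede $I\cup\{i\}$, so this set is not a pivot either. It follows that every subset of a pivot is a pivot. Each pivot $I$ therefore satisfies $2^{|I|}\le r$, that is, $|I|\le k$.

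The determinant of the $r$ pivot vectors is a nonzero polynomial. At any point where it does not vanish, the Taylor polynomials of $p_1,\dots,p_r$ of order $k$ are linearly independent. The same reasoning applies to $q_1,\dots,q_r$.

Choose a point at which both determinants, $f$, and some $h\times h$ minor of $g_{\mathbf{xy}}$ are all nonzero. Translate this point to the origin. Replacing $f$ by $-f$ if necessary, assume $f(0,0)>0$.

For a power series $F$, let $\tau F$ retain the monomials of degree at most $k$ in $\mathbf x$ and at most $k$ in $\mathbf y$. We have shown that

$$\tau f\ \text{ has table rank }\ r.\tag{2}$$

**Part 2: A fixed-point formula for $f$**

All functions in this part are analytic near the origin. Write $\mathbf x=(\mathbf u,\mathbf x')$ and $\mathbf y=(\mathbf v,\mathbf y')$, where $g_{\mathbf{uv}}(0,0)$ is a nonsingular $h\times h$ matrix. For $\mathbf a,\mathbf b\in\mathbb R^h$, let $\bar{\mathbf a}=(\mathbf a,0)$ and $\bar{\mathbf b}=(\mathbf b,0)$ denote the corresponding values of $\mathbf x$ and $\mathbf y$.

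By the implicit function theorem, the two equations

$$g_{\mathbf v}(\bar{\mathbf a},\bar{\mathbf b})=g_{\mathbf v}(\mathbf x,\bar{\mathbf b}),
\qquad
g_{\mathbf u}(\bar{\mathbf a},\bar{\mathbf b})=g_{\mathbf u}(\bar{\mathbf a},\mathbf y)\tag{3}$$

are locally equivalent, respectively, to equations

$$\mathbf a=\alpha(\mathbf x,\mathbf b),\qquad\mathbf b=\beta(\mathbf y,\mathbf a).\tag{4}$$

Uniqueness gives $\alpha((\mathbf u,0),\mathbf b)=\mathbf u$ and $\beta((\mathbf v,0),\mathbf a)=\mathbf v$. In particular,

$$\alpha(0,\mathbf b)=0,\qquad\beta(0,\mathbf a)=0.\tag{5}$$

The Jacobian of $(\mathbf a-\alpha,\mathbf b-\beta)$ with respect to $(\mathbf a,\mathbf b)$ is thus the identity at the origin. So (4) has a unique local solution $\mathbf a^*(\mathbf x,\mathbf y),\mathbf b^*(\mathbf x,\mathbf y)$. Define

$$G(\mathbf x,\mathbf y)=g(\mathbf x,\bar{\mathbf b}^*)-g(\bar{\mathbf a}^*,\bar{\mathbf b}^*)+g(\bar{\mathbf a}^*,\mathbf y).$$

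We claim that $G=g$.

If $\mathbf x'=0$, then $\mathbf a^*=\mathbf u$, the first two terms cancel, and $G=g$. The case $\mathbf y'=0$ is symmetric. Hence every monomial of $E=G-g$ contains a variable of $\mathbf x'$ and a variable of $\mathbf y'$. It also follows that $G_{\mathbf{uv}}(0,0)=g_{\mathbf{uv}}(0,0)$.

Equations (3) say that the expression defining $G$ is stationary in $\mathbf a$ and $\mathbf b$. Therefore $G_{\mathbf x}=g_{\mathbf x}(\mathbf x,\bar{\mathbf b}^*)$. This depends on $\mathbf y$ only through the $h$ numbers $\mathbf b^*$, so $G_{\mathbf{xy}}$ has rank at most $h$. Taking Schur complements, both $F=g$ and $F=G$ satisfy

$$F_{\mathbf x'\mathbf y'}=F_{\mathbf x'\mathbf v}\,F_{\mathbf{uv}}^{-1}\,F_{\mathbf u\mathbf y'}.\tag{6}$$

Suppose that $E\ne0$. Measure degrees in $(\mathbf x',\mathbf y')$ only, and let $d\ge2$ be the least degree of a monomial of $E$. Replacing $g$ by $G$ changes each factor on the right of (6) only by terms of degree at least $d-1$. Hence $E_{\mathbf x'\mathbf y'}$ has no term of degree $d-2$.

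However, a monomial of $E$ of degree $d$ contains some product $x'_iy'_j$. It therefore contributes a term of degree $d-2$ to $\partial^2E/\partial x'_i\partial y'_j$, and no other monomial can cancel this term. This contradiction proves the claim.

Now set

$$P(\mathbf x,\mathbf b)=\frac{f(\mathbf x,\bar{\mathbf b})}{f\big((\alpha(\mathbf x,\mathbf b),0),\bar{\mathbf b}\big)},
\qquad
Q(\mathbf y,\mathbf a)=f(\bar{\mathbf a},\mathbf y).$$

Exponentiating $g=G$ gives

$$f(\mathbf x,\mathbf y)=P(\mathbf x,\mathbf b^*)\,Q(\mathbf y,\mathbf a^*).\tag{7}$$

**Part 3: Expanding the fixed point**

We use the Lagrange–Good formula [10, 11] in the following form. Let $\Psi(\mathbf z)$ be a vector of $\ell$ power series in $\ell$ variables, whose coefficients are power series in $\mathbf x,\mathbf y$ without constant term. Let $\mathbf z^*$ be the unique solution of $\mathbf z=\Psi(\mathbf z)$ in such power series. Then every power series $F(\mathbf z)$ with coefficients in $\mathbb R[[\mathbf x,\mathbf y]]$ satisfies

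$$F(\mathbf z^*)=\sum_{\gamma\in\mathbb N^\ell}[\mathbf z^\gamma]\Big(F\cdot\det(\mathrm{Id}-\Psi_{\mathbf z})\cdot\Psi^\gamma\Big).\tag{8}$$

Here $[\mathbf z^\gamma]$ extracts a coefficient, and $\Psi^\gamma=\prod_i\Psi_i^{\gamma_i}$. This is the usual formula for the system $z_i=t_i\Psi_i(\mathbf z)$, specialized to $t_i=1$. The specialization is valid because the term indexed by $\gamma$ has order at least $|\gamma|=\sum_i\gamma_i$ in $(\mathbf x,\mathbf y)$.

By (5), we may apply (8) with $\mathbf z=(\mathbf a,\mathbf b)$, $\Psi=(\alpha,\beta)$ and $F=PQ$. Expansion in principal minors and the Cauchy–Binet formula give

$$\det(\mathrm{Id}-\Psi_{\mathbf z})=\det(\mathrm{Id}-\alpha_{\mathbf b}\beta_{\mathbf a})=\sum_{|I|=|J|}(-1)^{|I|}\det(\alpha_{\mathbf b})_{I,J}\,\det(\beta_{\mathbf a})_{J,I},$$

where $I,J\subseteq\{1,\dots,h\}$.

Every factor now depends either on $(\mathbf x,\mathbf b)$ or on $(\mathbf y,\mathbf a)$, so coefficient extraction separates. From (7) we obtain

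$$f=\sum_{\gamma,\delta\in\mathbb N^h}\ \sum_{|I|=|J|}(-1)^{|I|}\;
[\mathbf b^\delta]\Big(P\,\alpha^\gamma\det(\alpha_{\mathbf b})_{I,J}\Big)\cdot
[\mathbf a^\gamma]\Big(Q\,\beta^\delta\det(\beta_{\mathbf a})_{J,I}\Big).\tag{9}$$

Each term is a series in $\mathbf x$ times a series in $\mathbf y$. By (5), all entries of $\alpha$ and $\alpha_{\mathbf b}$ vanish at $\mathbf x=0$. The first factor therefore has order at least $|\gamma|+|I|$ in $\mathbf x$. Likewise, the second has order at least $|\delta|+|J|$ in $\mathbf y$.

**Part 4: Counting terms**

Apply $\tau$ to (9). Each term remains a product of a function of $\mathbf x$ and a function of $\mathbf y$. It vanishes unless $|\gamma|+|I|\le k$ and $|\delta|+|J|\le k$. For any $0<\zeta<1$, the number of pairs $(\gamma,I)$ satisfying the first condition is at most

$$\sum_{\gamma,I}\zeta^{|\gamma|+|I|-k}=\zeta^{-k}\Big(\frac{1+\zeta}{1-\zeta}\Big)^h.$$

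The same bound holds for the pairs $(\delta,J)$.

Take $\zeta=23/25$, so that $(1+\zeta)/(1-\zeta)=24$ and $\zeta^{-8}<2$. By (2),

$$r\le\zeta^{-2k}\,24^{2h}\le2^{k/4}\,24^{2h}\le r^{1/4}\,24^{2h}.$$

Hence $r\le24^{8h/3}\le2^{13h}$. $\square$

### Proof of Theorem 4

Theorem 2 gives $h(e)\le t_e$, and Theorem 3 then gives $r(e)\le2^{13t_e}$. Theorem 1 supplies the signed jointree. Also by Theorem 1, $s$ is the minimum over variable trees of $\max_er(e)$. The bounds on $s$ follow by applying Theorem 3 to each edge. $\square$

### Proof of Theorem 5

Let the values of $X$ be $x$ and $\bar x$. Scaling both indicators of a variable by the same positive number does not change any posterior. Near the given point, we may therefore rescale the evidence, continuously and separately for each variable, so that every $\lambda_{\bar x}$ keeps its value at that point. These inputs are then constants.

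For a circuit node $v$, let $D(v)$ be the derivative of the logarithm of the output with respect to $v$. At the output, $D$ is the reciprocal of the output value. At any other node,

$$D(v)=\sum_pD(p)\,\frac{\partial p}{\partial v},$$

where $p$ ranges over the gates that read $v$. Moreover, $Pr(x\mid\lambda)=\lambda_xD(\lambda_x)$.

Take a tree decomposition of the circuit of width $t$. By duplicating bags, we may assume that its tree has maximum degree three and has a distinct leaf for each variable $X$, with $\lambda_x$ in its bag.

Consider an edge that splits the variables into $\mathbf S$ and its complement. Let $W$ be the intersection of its two bags. Let $U$ be the set of circuit nodes that occur only in bags on the side of $\mathbf S$. Then:

- all neighbors of $U$ lie in $U\cup W$;
- every nonconstant input in $U$ belongs to a variable of $\mathbf S$;
- every $\lambda_x$ with $X\in\mathbf S$ lies in $U\cup W$.

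For each $v\in W$, put into the message its value, the values of its at most two arguments, and $D(v)$. These are at most $4(t+1)$ continuous functions of the evidence. Together with $\lambda_{\mathbf S}$, they determine all values in $U$ by an upward pass, and then $D$ on $U$ by a downward pass. They are therefore an exact message to $\mathbf S$, and Theorem 2 gives $h(\mathbf S)\le4(t+1)$.

Pruning branches without variables and suppressing nodes of degree two leaves a variable tree. Hence $w\le4(t+1)$, and Theorem 4 gives the last claim. $\square$

### Proof of Theorem 6

We use the following result of Oum and Seymour [17], in the form given in [15, Theorem 5.3]. Let $\rho$ be an integer-valued symmetric submodular set function with $\rho(\emptyset)=0$, and let $c$ be its largest value on a singleton. Given $k\ge c$, one can either find a variable tree with $\rho\le3k+c$ on all edges, or conclude that no variable tree has $\rho\le k$ on all edges. The time is $2^{O(k)}$ times a polynomial when $\rho$ is polynomially bounded and computable in polynomial time.

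The polynomial $f_1$ is given by its CPT. For $i\ge2$, assume that stage $i-1$ has succeeded, so that Equation 1 evaluates $f_i$. Let $h_i$ and $r_i$ be the ranks for $f_i$. All random coordinates below are independent and uniform in $\{1,\dots,2^{CN}\}$, for a sufficiently large constant $C$.

**Part 1: Finding the tree**

The Hessian of $\log f_i$ is a submatrix of the Hessian of $\log f$, specialized by setting the later indicators to 1. Neither operation increases rank. Restricting an optimal tree for $f$ therefore shows that $f_i$ has differential width at most $w$.

Since $f_i$ is multilinear, its first and second derivatives are obtained exactly from finite differences. Compute the Hessian $H$ of $\log f_i$ at a random point. Let $\rho(\mathbf S)$ be the rank of the block of $H$ whose rows belong to $\mathbf S$ and whose columns belong to its complement. This function is symmetric because $H$ is. It is submodular by the standard rank inequality for submatrices.

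We have $\rho(\mathbf S)=h_i(\mathbf S)$ for all $\mathbf S$, unless one of at most $2^n$ nonzero minors vanishes at the chosen point. Assume that none does. Then $c\le w$, since every singleton is a side of an edge in every variable tree.

If $c=0$, then $\rho$ vanishes identically, and we take any tree and $k=0$. Otherwise, run the Oum–Seymour algorithm for $k=c,c+1,\dots$ until it returns a tree. It does so for some $k\le w$. By Theorem 3, every edge of this tree satisfies

$$r_i(e)\le2^{13(3k+c)}\le K:=2^{52k}.$$

**Part 2: Finding the tables**

We carry out the construction in the proof of Theorem 1. For the leaf set $\mathbf S$ of each nonroot node, draw $K$ points $\mathbf x_j$ for its indicators and $K$ points $\mathbf y_l$ for the others. The matrix $\big(f_i(\mathbf x_j,\mathbf y_l)\big)_{j,l}$ has rank $r_i(\mathbf S)$, unless a fixed nonzero polynomial of degree at most $nK$ vanishes.

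Select a nonsingular submatrix of that order. Its columns give a basis $f_i(\cdot,\mathbf y_l)$ of $L_{\mathbf S}$. Its rows give points $\mathbf x_j$ at which evaluation determines any element of $L_{\mathbf S}$.

The table of a node with children $\mathbf S_1,\mathbf S_2$ is found by evaluating its basis on the product of the two selected point sets and solving linear systems of order at most $K^2$. Leaf tables are found by evaluation at unit vectors.

**Part 3: Time and probability**

Each table is obtained by linear algebra on $K^{O(1)}N$ values of $f_i$ at integer points with $O(N)$-bit coordinates. These values have $N^{O(1)}$ bits, however they were computed. The table entries therefore have $(KN)^{O(1)}$ bits, independently of the previous stage.

Evaluating a signed jointree with such tables takes polynomial time in their size, because each term of its sum uses one entry from each table. Every stage thus takes $2^{O(w)}N^{O(1)}$ bit operations.

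Conditional on earlier successes, a stage can fail only if one of at most $2^n+2n$ nonzero polynomials vanishes at fresh random coordinates. Since $w\le N$, these polynomials have degree $2^{O(N)}$. The Schwartz–Zippel lemma and a union bound make the total failure probability at most $2^{-N}$ when $C$ is large enough. $\square$

### Proof of Theorem 7

For a binary variable, the two rows of posterior covariances sum to zero. Hence $h(\mathbf S)\le|\mathbf S|$ in every binary network.

(a) Take a generic positive distribution on $3k$ bits, represented by a fully connected network. Join three subtrees of $k$ leaves at one node. Every edge has a side with at most $k$ variables, so $w\le k$. On the other hand, every variable tree has an edge with at least $k$ variables on each side. By genericity, the joint table has full rank across that edge, and this rank is at least $2^k$. Apply Theorem 1.

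(b) Take the network $X\to Y$, with both variables ranging over $\{1,\dots,d\}$ and $Pr(i,j)$ proportional to $(i-j)^2$. The table has rank at most three, so $w\le2$. A signed jointree with nonnegative tables and $s$ separator states expresses it as a sum of $s$ nonnegative matrices of rank at most one. The support of a row is determined by which summands are nonzero on that row. The $d$ rows have distinct supports, so $2^s\ge d$.

(c) Given a 3-CNF formula with $\nu$ variables and $\kappa$ clauses, create a uniform binary root for each variable and a deterministic binary child for each clause. The evidence that all clauses are true has positive probability exactly when the formula is satisfiable. This network has $w\le\nu+\kappa$. The proposed algorithm would therefore decide satisfiability in randomized time $2^{o(\nu+\kappa)}$. By the sparsification lemma [14], this contradicts the hypothesis. $\square$
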